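# A short proof of a general maximum principle for optimal controls via minimization on a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the maximum principle of McAsey and Mou for problems with strictly differentiable data and with isoperimetric and pointwise constraints given by a closed, convex, finite codimensional set. The multipliers come from minimizing a distance on a simplex and separating once, without a variational principle, a fixed point theorem or a renorming. We also restore an endpoint term missing from the printed statement.

*Keywords:* Maximum principle; State constraints; Multiplier rule; Spike variations

## 1. Introduction

McAsey and Mou [12, Theorem 2] proved a maximum principle for measurable controls, strictly differentiable data and a general convex constraint. Their proof uses a multiplier rule on complete metric spaces from a companion paper [11], a renorming of $C[a,b]$, and estimates of generalized derivatives at every control near the optimal one. We prove their theorem, with one necessary correction at the endpoint $b$, from textbook facts: the Hahn–Banach, Riesz and Fubini theorems, Carathéodory's existence theorem, Gronwall's inequality, and the compactness of a simplex.

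Simple proofs have been sought for related problems. Those in [4,9] treat endpoint constraints only, and the one in [1] rests on Schauder's theorem. For inequality state constraints, Bourdin [3] follows [10] in using Ekeland's principle, a renorming and weak* limits, while Ioffe [5,6] reduces the problem to unconstrained ones.

The closest earlier argument known to us is that of Ioffe and Tikhomirov [7], who combine a Lipschitz family of spike variations with a generalized Lyusternik theorem. The variations in Section 3 are theirs, adapted to integrable data. Testing optimality on simplices of variations goes back at least to Neustadt [13]. The interiority condition in Step 1 below is of Robinson's type [14], and Step 2 is related to the description of finite codimensional sets in [2]. Our contribution is the short route through these ideas. It treats all constraints at once, and it needs neither an inverse function theorem nor a limit of approximate multipliers.

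Let $\mathcal W$ be a set, $Z$ a Banach space, $Q\subset Z$, and $(J,S):\mathcal W\to Y=\mathbb R\times Z$, where $Y$ has the maximum norm.

**Problem.** Minimize $J(w)$ over $w\in\mathcal W$ subject to $S(w)\in Q$.

A closed convex set $Q$ is *finite codimensional* [10] if, for some (equivalently, every) $\eta\in Q$, the closed span of $Q-\eta$ has finite codimension and $Q-\eta$ has nonempty interior in it. For $w_0\in\mathcal W$ write
$$F(w)=(J,S)(w)-(J,S)(w_0).$$
For $\theta\in\mathbb R^m$ put $|\theta|=\sum_j|\theta_j|$, and let $\Sigma_\varepsilon=\{\theta:\ \theta_j\ge0,\ |\theta|\le\varepsilon\}$.

**Definition 1.** A set $V\subset Y$ containing $0$ is a *variation set* at $w_0$ if, for all $z_1,\dots,z_m\in V$ and $\gamma>0$, there are $\varepsilon\in(0,1]$ and points $w^\theta\in\mathcal W$, $\theta\in\Sigma_\varepsilon$, such that $w^0=w_0$ and
$$\Big\|F(w^\theta)-F(w^{\theta'})-\sum_j(\theta_j-\theta_j')z_j\Big\|\le\gamma|\theta-\theta'|\qquad(\theta,\theta'\in\Sigma_\varepsilon).\tag{1}$$

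**Theorem 1** (Multiplier rule). *Let $w_0$ solve the Problem, let $Q$ be closed, convex and finite codimensional, and let $V$ be a variation set at $w_0$. Then there is a nonzero $\psi\in Y^*$ with $\psi\ge0$ on $V$ and $\psi\le0$ on*
$$C=(-\infty,0]\times\big(Q-S(w_0)\big).$$

**Proof.** The set $C$ is closed, convex and finite codimensional, and it contains $0$. By a *polytope* we mean a set $P=\operatorname{conv}\{0,z_1,\dots,z_m\}$ with $z_j\in V$.

*Step 1: $0\notin\operatorname{int}(C-P)$ for every polytope $P$.* Suppose that $C-P$ contains the closed ball of radius $3\rho>0$ about $0$. Apply Definition 1 with $\gamma=\rho/4$, and put $T\theta=\sum_j\theta_jz_j$. Since $\varepsilon C\subset C$ and $\varepsilon P=T\Sigma_\varepsilon$,
$$\text{for every }y\text{ with }\|y\|\le3\rho\varepsilon\text{ there is }\theta\in\Sigma_\varepsilon\text{ with }T\theta+y\in C.\tag{2}$$
Let $e=(1,0)\in Y$ and $E(\theta)=F(w^\theta)-T\theta+\rho\varepsilon e$. By (1), $E$ is $\gamma$-Lipschitz and $\|E(\theta)\|\le2\rho\varepsilon$.

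Choose $\theta$ minimizing $\operatorname{dist}(T\theta+E(\theta),C)$ on the compact set $\Sigma_\varepsilon$, and call the minimum $d$. Suppose $d>0$. There is a vector $y$ with $0<\|y\|<2d$, and then by (2) a point $\theta^*\in\Sigma_\varepsilon$, such that
$$T\theta+E(\theta)-y\in C,\qquad T\theta^*+E(\theta)+\rho\varepsilon\frac{y}{\|y\|}\in C .$$
Average these points with weights $1-s$ and $s=\|y\|/(\|y\|+\rho\varepsilon)$. The terms in $y$ cancel, so $T\theta'+E(\theta)\in C$ for $\theta'=\theta+s(\theta^*-\theta)\in\Sigma_\varepsilon$. Hence
$$d\le\|E(\theta')-E(\theta)\|\le2\gamma\varepsilon s\le\tfrac12\|y\|<d,$$
which is absurd. Thus $d=0$, that is, $F(w^\theta)+\rho\varepsilon e\in C$. This says that $S(w^\theta)\in Q$ and $J(w^\theta)\le J(w_0)-\rho\varepsilon$, contrary to the optimality of $w_0$.

*Step 2: separation.* Let $Y_0$ be the closed span of $C$. If $V$ does not span the finite dimensional space $Y/Y_0$, some nonzero $\psi\in Y^*$ vanishes on $C$ and $V$, and we are done.

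Otherwise, choose in $V$ a basis of a complement of $Y_0$, and let $P_0$ be the polytope it generates. Then $P_0$ has interior in that complement and $C$ has interior in $Y_0$, so $C-P_0$ has interior in $Y$. The set
$$D=\bigcup_{P\supset P_0}\operatorname{int}(C-P)$$
is nonempty and open. It is convex because any two polytopes lie in a third, and $0\notin D$ by Step 1. The Hahn–Banach theorem gives $\psi\in Y^*$ with $\psi<0$ on $D$. Each convex set $C-P$ with $P\supset P_0$ lies in the closure of its interior. Therefore $\psi(c)\le\psi(z)$ for all $c\in C$ and $z\in V$. Since both sets contain $0$, the theorem follows. $\square$

## 2. A maximum principle

Let $\mathbb U$ be a separable metric space and $U(t)\subset\mathbb U$ for $t\in[a,b]$. A *control* is a pair $w=(\zeta,u)$, where $\zeta\in\mathbb R^n$ and $u$ is measurable with $u(t)\in U(t)$ a.e. Its state is the absolutely continuous solution of
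$$x'(t)=f(t,x(t),u(t)),\qquad x(a)=\zeta .$$
For $i=0,\dots,M$ put
$$J^i(w;t)=\int_t^bL^i(r,x(r),u(r))\,dr+h^i(\zeta,t,x(t),x(b)).$$
The arguments of $h^i$ are named $(\zeta,t,x_t,x_b)$. Fix $0\le N\le M$. For $i\le N$, the function $h^i$ does not depend on $(t,x_t)$.

A control is *admissible* if its state exists and all the $J^i$ are defined. As in [12], the constraint map
$$S(w)=\big(J^1(w;a),\dots,J^N(w;a),J^{N+1}(w;\cdot),\dots,J^M(w;\cdot)\big)$$
is taken to have values in $Z=\mathbb R^N\times C[a,b]^{M-N}$. Let $Q=Q_I\times Q_P$, with $Q_I\subset\mathbb R^N$ and $Q_P\subset C[a,b]^{M-N}$.

**Optimal control problem.** Minimize $J^0(w;a)$ over the admissible controls with $S(w)\in Q$.

Let $w_0=(\zeta_0,u_0)$ be a solution, with state $x_0$. Gradients and costates are row vectors, and $[t]$ denotes evaluation along $w_0$ at time $t$. Below, $\phi$ stands for $f$ or for $L=(L^0,\dots,L^M)$, and
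$$\Delta_u\phi[t]=\phi(t,x_0(t),u(t))-\phi(t,x_0(t),u_0(t)).$$

**Assumptions.** These are the hypotheses of [12], except that $\mathbb U$ need not be complete.

**(H1)** There are measurable functions $v_1,v_2,\dots$ such that $\{v_j(t)\}$ is a dense subset of $U(t)$ for a.e. $t$.

**(H2)** $\phi$ is measurable in $t$ and continuous in $(x,u)$.

**(H3)** There are $\delta>0$ and integrable functions $K,k$ such that, for $u\in U(t)$, the map $\phi(t,\cdot,u)$ is $K(t)$-Lipschitz on the closed $\delta$-ball about $x_0(t)$, and $|\phi(t,x_0(t),u)|\le k(t)$.

**(H4)** (a) The derivative $\phi_x[t]$ exists and is integrable. For $x,y$ within $\rho$ of $x_0(t)$,
$$|\phi(t,x,u_0(t))-\phi(t,y,u_0(t))-\phi_x[t](x-y)|\le\omega(t,\rho)|x-y|,$$
where $\int_a^b\omega(t,\rho)\,dt\to0$ as $\rho\to0$.

(b) Regard $h=(h^0,\dots,h^M)$ as a function of $t$ and $\xi=(\zeta,x_t,x_b)$. The derivative $h_\xi[t]$ exists and is a bounded Borel function of $t$. For all $t$ and all $\xi,\xi'$ within $\rho$ of $(\zeta_0,x_0(t),x_0(b))$,
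$$|h(t,\xi)-h(t,\xi')-h_\xi[t](\xi-\xi')|\le\omega_h(\rho)|\xi-\xi'|,$$
where $\omega_h(\rho)\to0$ as $\rho\to0$.

**Theorem 2** (Maximum principle). *Assume (H1)–(H4), and let $Q$ be closed, convex and finite codimensional. Then there are numbers $\lambda^0\ge0,\lambda^1,\dots,\lambda^N$, functions $\Psi^{N+1},\dots,\Psi^M$ of bounded variation vanishing at $a$, an absolutely continuous $p$, and a function $q$ of bounded variation with the following properties.*

*(1) The $\lambda^i$ and $\Psi^i$ are not all zero, and for all $\eta\in Q_I$ and $g\in Q_P$,*
$$\sum_{i=1}^N\lambda^i\big(\eta^i-J^i(w_0;a)\big)\le0,\qquad\sum_{i=N+1}^M\int_{[a,b]}\big(g^i(t)-J^i(w_0;t)\big)\,d\Psi^i(t)\le0.\tag{3}$$

*(2) For $i\le N$ put $\Psi^i(a)=0$ and $\Psi^i=\lambda^i$ on $(a,b]$, so that $d\Psi^i$ is a mass $\lambda^i$ at $a$. Let*
$$H^\Psi(t,x,u,p)=\sum_{i=0}^M\Psi^i(t)L^i(t,x,u)+p\,f(t,x,u).$$
*The costates satisfy*
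$$q(t)=\sum_{i=N+1}^M\int_{[t,b]}h^i_{x_t}[s]\,d\Psi^i(s),\tag{4}$$
$$p'+H^\Psi_x(t,x_0,u_0,p+q)=0\ \text{ a.e.},\qquad p(b)=\sum_{i=0}^M\int_{[a,b]}h^i_{x_b}[t]\,d\Psi^i(t).\tag{5}$$

*(3) We have*
$$p(a)+q(a)+\sum_{i=0}^M\int_{[a,b]}h^i_\zeta[t]\,d\Psi^i(t)=0,\tag{6}$$
*and, for a.e. $t$ and all $v\in U(t)$,*
$$H^\Psi\big(t,x_0(t),v,p(t)+q(t)\big)\ge H^\Psi\big(t,x_0(t),u_0(t),p(t)+q(t)\big).\tag{7}$$

In [12] the integral in (4) is printed over $[t,b)$. The two versions agree when the measures have no mass at $b$. In general that mass must be counted, as Remark 1 shows.

The proof uses the following first variations. For a control $w=(\zeta,u)$, let $y$ solve
$$y'=f_x[t]\,y+\Delta_uf[t],\qquad y(a)=\zeta-\zeta_0,\tag{8}$$
and put
$$X^i(w;t)=h^i_\zeta[t]y(a)+h^i_{x_t}[t]y(t)+h^i_{x_b}[t]y(b)+\int_t^b\big(L^i_x[r]y(r)+\Delta_uL^i[r]\big)\,dr.$$
Let $X(w)$ have components $X^i(w;a)$ for $0\le i\le N$ and $X^i(w;\cdot)$ for $i>N$. Note that $X(w_0)=0$.

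**Theorem 3.** *Under (H2)–(H4), the set $V=\{X(w):w\text{ a control}\}$ lies in $\mathbb R\times Z$. It is a variation set at $w_0$ for the map $(J^0(\cdot\,;a),S)$ on the admissible controls.*

We prove this in Section 3 and first deduce the maximum principle.

**Proof of Theorem 2** *(Part I: The multipliers).* Theorems 1 and 3 give a nonzero $\psi$ with $\psi\le0$ on $C$ and $\psi\ge0$ on $V$. By the Riesz theorem, $\psi$ consists of numbers $\lambda^0,\dots,\lambda^N$ and finite signed Borel measures $\mu^{N+1},\dots,\mu^M$ on $[a,b]$. For $i>N$ put $\Psi^i(t)=\mu^i([a,t))$ for $t<b$ and $\Psi^i(b)=\mu^i([a,b])$, so that $d\Psi^i=\mu^i$.

Applying $\psi\le0$ to each factor of $C$ gives $\lambda^0\ge0$ and (3). The inequality on $V$ reads
$$\sum_{i=0}^M\int_{[a,b]}X^i(w;t)\,d\Psi^i(t)\ge0\quad\text{for every control }w.\tag{9}$$

*(Part II: The minimum conditions).* Define $q$ by (4). Define $p$ by (5), which is a linear equation with integrable coefficients. Fubini's theorem and the product rule give
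$$\begin{aligned}
\sum_i\int_{[a,b]}h^i_{x_t}[t]y(t)\,d\Psi^i(t)&=q(a)y(a)+\int_a^bqy'\,dt,\\
\sum_i\int_{[a,b]}h^i_{x_b}[t]y(b)\,d\Psi^i(t)&=p(a)y(a)+\int_a^b(p'y+py')\,dt,\\
\int_{[a,b]}\int_t^b\big(L^i_xy+\Delta_uL^i\big)\,dr\,d\Psi^i(t)&=\int_a^b\Psi^i\big(L^i_xy+\Delta_uL^i\big)\,dt.
\end{aligned}$$
Insert these in (9) and use (8). The terms containing $y$ under the integral cancel by (5). Writing $\kappa$ for the left side of (6), we are left with
$$\kappa(\zeta-\zeta_0)+\int_a^b\big[H^\Psi(t,x_0,u,p+q)-H^\Psi(t,x_0,u_0,p+q)\big]\,dt\ge0 .$$
Taking $u=u_0$ and arbitrary $\zeta$ gives (6). Next take $u=v_j$ on the set where (7) fails for $v=v_j(t)$, and $u=u_0$ elsewhere. The inequality shows that this set is null. So for a.e. $t$, (7) holds for every $v_j(t)$, and by (H1) and (H2) it holds for every $v\in U(t)$. $\square$

## 3. Proof of Theorem 3

We first construct the sets on which the control will be changed. For bounded $G$, the lemma is due to Ioffe and Tikhomirov [7]; see also [16, Appendix E]. We write $|B|$ for the Lebesgue measure of $B$ and $\chi(B;\cdot)$ for its characteristic function.

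**Lemma 4** (Spike sets). *Let $G:[a,b]\to\mathbb R^l$ be integrable and let $\varepsilon>0$. There is a measurable $\tau:[a,b]\to[0,1]$ such that, for every interval $I\subset[0,1]$ and every $t\in[a,b]$,*
$$\Big|\int_a^t\big(\chi(I;\tau(r))-|I|\big)G(r)\,dr\Big|\le\varepsilon|I|.\tag{10}$$

**Proof.** Fix $\eta>0$. Pull back a fine grid of cubes under the map $r\mapsto(r,G(r))$. This partitions $[a,b]$ into countably many measurable cells of diameter at most $\eta$, on each of which $G$ oscillates by at most $\eta$. On a cell $B$ with $|B|>0$ put
$$\tau(r)=|B\cap[a,r]|\,/\,|B|,$$
and on null cells put $\tau=0$. The right side increases continuously from $0$ to $1$ on $[a,b]$, so $|\{r\in B:\tau(r)\in I\}|=|I||B|$.

Thus $\beta=\chi(I;\tau)-|I|$ satisfies $\int_B\beta=0$ and $\int_B|\beta|\le2|I||B|$. As $G$ is within $\eta$ of a constant on $B$,
$$\Big|\int_B\beta G\Big|\le2\eta|I||B|,\qquad\int_B|\beta G|\le2|I|\int_B(|G|+\eta).$$
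Use the first bound for the cells contained in $[a,t]$. Use the second for the cells meeting both $[a,t]$ and $(t,b]$, all of which lie in $[t-\eta,t+\eta]$. The left side of (10) is then at most
$$2|I|\Big(\eta(b-a)+\int_{[a,b]\cap[t-\eta,t+\eta]}|G|\Big).$$
The expression in parentheses tends to $0$ with $\eta$, uniformly in $t$. $\square$

**Proof of Theorem 3.** We establish the estimate (1) for $J^i(\cdot\,;t)$, uniformly in $i$ and $t$.

*Reductions.* Append to the state the coordinates $\tilde x(t)=\int_a^tL\,dr$, and add $\tilde x^i_b-\tilde x^i_t$ to $h^i$. This preserves $J^i$, $X^i$ and (H2)–(H4), so we may assume $L=0$.

Next compose $f(t,\cdot,u)$ with the nearest point projection onto the closed $\delta$-ball about $x_0(t)$. After enlarging $K$, the map $f(t,\cdot,u)$ is bounded by $K(t)$ and $K(t)$-Lipschitz on the whole space, for $u\in U(t)$. In particular $|f_x[t]|\le K(t)$, and every control has a unique state. The states constructed below stay inside the ball, where $f$ has not been changed.

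*The variations.* Fix controls $w_j=(\zeta_j,u_j)$, $j=1,\dots,m$, and let $y_j$ be the corresponding solutions of (8). Given $0<\varepsilon\le1/m$, take $\tau$ from Lemma 4 for
$$G=(K,\Delta_{u_1}f,\dots,\Delta_{u_m}f).$$
For $\theta\in\Sigma_\varepsilon$ the intervals $I_j^\theta=\big[\frac{j-1}m,\frac{j-1}m+\theta_j\big)$ are disjoint. Define $w^\theta=(\zeta^\theta,u^\theta)$ by
$$\zeta^\theta=\zeta_0+\sum_j\theta_j(\zeta_j-\zeta_0),\qquad u^\theta(r)=\begin{cases}u_j(r)&\text{if }\tau(r)\in I^\theta_j,\\ u_0(r)&\text{if }\tau(r)\notin\bigcup_jI_j^\theta,\end{cases}$$
and let $x^\theta$ be its state. Clearly $w^0=w_0$.

Let $\theta,\theta'\in\Sigma_\varepsilon$ and $\sigma=|\theta-\theta'|$. Below, $c$ is a sufficiently large constant independent of $\varepsilon,\theta,\theta'$. The sets $I_j^\theta$ and $I_j^{\theta'}$ differ by an interval of length $|\theta_j-\theta_j'|$, and $\Delta_{u^\theta}f=\sum_j\chi(I_j^\theta;\tau)\Delta_{u_j}f$. Hence (10) gives
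$$\int_{\{u^\theta\ne u^{\theta'}\}}K\,dr\le c\sigma,\tag{11}$$
$$\Big|\int_a^t\Big(\Delta_{u^\theta}f-\Delta_{u^{\theta'}}f-\sum_j(\theta_j-\theta_j')\Delta_{u_j}f\Big)dr\Big|\le\varepsilon\sigma.\tag{12}$$
The state equation yields
$$|x^\theta(t)-x^{\theta'}(t)|\le|\zeta^\theta-\zeta^{\theta'}|+2\int_{\{u^\theta\ne u^{\theta'}\}}K\,dr+\int_a^tK|x^\theta-x^{\theta'}|\,dr.$$
By (11) and Gronwall's inequality, after enlarging $c$,
$$\|x^\theta-x^{\theta'}\|_\infty\le c\sigma,\qquad\|x^\theta-x_0\|_\infty\le c\varepsilon.\tag{13}$$
From now on let $c\varepsilon<\delta$. Then every $w^\theta$ is admissible for the original problem.

*Linearization.* Put
$$R(r,x,u)=f(r,x,u)-f(r,x_0(r),u)-f_x[r](x-x_0(r)),$$
so that
$$(x^\theta-x_0)'=f_x[r](x^\theta-x_0)+\Delta_{u^\theta}f[r]+R(r,x^\theta,u^\theta).\tag{14}$$
We compare the remainders for $\theta$ and $\theta'$ by changing first the state and then the control. By (13), (H4)(a) and the Lipschitz bound:

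- $|R(r,x^\theta,u^\theta)-R(r,x^{\theta'},u^\theta)|$ is at most $c\sigma\,\omega(r,c\varepsilon)$ where $u^\theta=u_0$, and at most $2c\sigma K(r)$ elsewhere.
- $|R(r,x^{\theta'},u^\theta)-R(r,x^{\theta'},u^{\theta'})|$ vanishes where $u^\theta=u^{\theta'}$, and is at most $2K(r)|x^{\theta'}-x_0|\le2c\varepsilon K(r)$ elsewhere.

Integrate, using (11) for the pairs $(\theta,0)$ and $(\theta,\theta')$:
$$\int_a^b|R(r,x^\theta,u^\theta)-R(r,x^{\theta'},u^{\theta'})|\,dr\le\Big(c\int_a^b\omega(r,c\varepsilon)\,dr+4c^2\varepsilon\Big)\sigma=o(1)\,\sigma.\tag{15}$$
Here and below $o(1)\to0$ as $\varepsilon\to0$, uniformly in $\theta,\theta'$ and $t$.

The function $z=x^\theta-x^{\theta'}-\sum_j(\theta_j-\theta_j')y_j$ vanishes at $a$. By (8), (14), (12) and (15),
$$|z(t)|\le\int_a^tK|z|\,dr+o(1)\,\sigma,$$
so $\|z\|_\infty\le o(1)\,\sigma$ by Gronwall's inequality. Finally, (H4)(b) and (13) give
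$$\Big|J^i(w^\theta;t)-J^i(w^{\theta'};t)-\sum_j(\theta_j-\theta_j')X^i(w_j;t)\Big|\le2c\sigma\,\omega_h(2c\varepsilon)+2\|h_\xi\|_\infty\|z\|_\infty\le o(1)\,\sigma .$$
For small $\varepsilon$ this is (1). The case $m=1$, $\theta=\varepsilon$, $\theta'=0$ shows that $X(w_1)$ is a uniform limit of the elements $F(w^\varepsilon)/\varepsilon$ of $\mathbb R\times Z$. Hence $V\subset\mathbb R\times Z$. $\square$

**Remark 1.** Two details of the statement cannot be relaxed. Take $[a,b]=[0,1]$, $n=1$, $f=L=0$, $N=0$, $M=1$, $h^0=-\zeta$, and the constraint $J^1(w;\cdot)\le0$.

(a) *The interval in (4) must contain $b$.* For $h^1=2x_t-\zeta+t-1$ the optimum is $\zeta_0=0$, and (3) forces $d\Psi^1$ to be a mass $\alpha\ge0$ at $t=1$. With $[t,b)$ in (4) we would have $p=q=0$. Then (6) would read $-\lambda^0-\alpha=0$, and all multipliers would vanish. With $[t,b]$ it reads $\alpha=\lambda^0$.

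(b) *The modulus in (H4)(b) must be uniform in $t$*, as it is in the proof in [12]. For
$$h^1=\zeta^2-\zeta-t+4\min\{t,(\zeta-t)^+\},$$
only $\zeta_0=0$ is feasible, as one sees by testing $t=0$ and $t=\zeta/2$. For each fixed $t$, the function $h^1$ is smooth near $\zeta=0$ with derivative $-1$ there. Now $d\Psi^1$ is a mass $\alpha\ge0$ at $t=0$, and (6) again reads $-\lambda^0-\alpha=0$.

**Remark 2.** Strict differentiability is what allows a minimization to replace a fixed point theorem. Suppose the inequalities in (H4) hold only when one of the two points is the reference point. Suppose also that the functions $h(t,\cdot)$ are uniformly equicontinuous on balls of a fixed radius about those points. Section 3 then gives (1) for $\theta'=0$, and (13) shows that $F(w^\theta)$ is continuous in $\theta$.

By (2), the map $\theta\mapsto\{\theta'\in\Sigma_\varepsilon:T\theta'+E(\theta)\in C\}$ has nonempty convex values and a closed graph. Kakutani's theorem [8] says that such a map of a simplex has a fixed point, which gives $d=0$ in Step 1. So Theorem 2 holds under these weaker hypotheses too. For other maximum principles with state constraints and very weak regularity, see [15].
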